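# Decentralized Nash Equilibrium Learning in Aggregative Markov Games with Polylogarithmic Dependence on the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregative Markov game (AMG), agents interact through a total, such as the load on a power grid. Decentralized algorithms for general-sum AMGs learn correlated equilibria, while guarantees for Nash equilibria have needed further conditions on the payoffs. We show that no such condition is needed when the transitions also depend on the actions through their sum. Agents who know only their own rewards, and observe only the state and the sum, learn an $\epsilon$-Nash equilibrium in Markov product policies within $\widetilde O(S^2A^2T^6/\epsilon^2)$ episodes. The bound holds for every number of agents $N$, and $N$ enters only through logarithms, although the unknown kernel has about $NA$ unrelated rows at each state. The proof uses one sampling distribution to evaluate all mixed profiles with a given expected total, and a fixed-point index to search over that total. The exponents of $\epsilon$ and $A$ are optimal. Without the assumption on transitions, no polynomial bound is possible.

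## I. Introduction

Markov games [2] describe agents whose actions affect both their current rewards and the future state of a shared system. In demand response, congestion and market competition, the agents affect one another through the sum of their actions, and this sum is often observable.

Huang, Mu, Chen and Jia [1] recently studied decentralized learning with such aggregate feedback. With $S$ states, $A$ actions per agent and horizon $T$, they learn a coarse correlated equilibrium in $\widetilde O(SAT^5/\epsilon^2)$ episodes and a correlated equilibrium (CE) in $\widetilde O(SA^2T^5/\epsilon^2)$ episodes. V-learning reaches the same orders without aggregate feedback [3], and the output policies are correlated and history dependent. Decentralized Nash learning under additional structure is left open in [1].

Nash equilibria are much harder to learn. Even a one-shot game can require $2^{\Omega(N)}$ samples [7]. Positive results for many agents use a potential or near-potential [4], [8], a common objective [9], or a Lipschitz mean-field model [10].

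Two existing methods can exploit aggregation without these conditions. The first estimates the kernel [11]. This needs a central planner, and its cost remains linear in $N$ after joint actions with equal totals are merged. The second searches over the aggregate in a game where each agent has little influence [12], creating that property by random trembles if necessary [13], [14]. It applies to static games, and its error is of order $N^{-1/3}$ at best in those works. Switching between the two methods at $N\approx\epsilon^{-3}$ suggests a rate of $\epsilon^{-5}$.

This paper obtains the rate $\epsilon^{-2}$ for all $N$, without a planner. The contributions are the following.

- When rewards and transitions depend on the total action, we learn a Markov $\epsilon$-Nash equilibrium from aggregate feedback in $\widetilde O(S^2A^2T^6/\epsilon^2)$ episodes. The dependence on the total is arbitrary and the agents may all differ. This is the order obtained in [6] for the weaker notion of Markov CE.
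- If an operator knows the rewards, they need not be aggregative at all. With a simulator, $\widetilde O(SA^2T^5/\epsilon^2)$ transitions then give a well-supported approximate Markov perfect equilibrium.
- We show that neither $\epsilon^{-2}$ nor the exponent of $A$ can be improved for decentralized learners, and that the assumption on transitions cannot be dropped.

Several tools come from earlier work. Bisection by topological degree appears in [15], [16]. Moment and Fourier descriptions of sums of independent variables were developed in [14], [17], [18], and we use the covering theorem of [17]. Shapley–Folkman rounding was applied to aggregative games in [19]. Signalling through actions is standard for uncoupled procedures [20]. Our outer loop adapts the policy replay of [5], [6]. The main new ingredient is the stage-game oracle of Proposition 5.

Section II gives the model. Section III presents the algorithm and its guarantee. Section IV contains the extension and the lower bounds, Section V discusses smart grids, and Section VI concludes. Proofs are in the appendices.

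## II. Preliminaries

**Aggregative Markov game.** There are $N$ agents, $T$ steps, state spaces $\mathcal S^t$ of size at most $S$, and a fixed initial state $s^1$. Each agent has the action set $\mathcal A=\{0,\dots,A-1\}$, with $A\ge2$. Write
$$d=\sum_j a_j,\qquad d_{-i}=d-a_i,\qquad D=N(A-1).$$
At step $t$ and state $s$, agent $i$ receives $r_i^t(s,a_i,d_{-i})\in[0,1]$, and
$$s^{t+1}\sim p^t(\cdot\mid s,d).\tag{1}$$
The functions $r_i^t$ and $p^t$ are arbitrary. This is the additive model of [1] with equally spaced actions, together with assumption (1).

**Policy and Nash equilibrium.** A Markov product policy $\pi$ specifies a distribution $\pi_i^t(\cdot\mid s)$ for every $i,t,s$, and the agents randomize independently. Let $V_{t,i}^\pi(s)$ be agent $i$'s expected reward from $(t,s)$ onward. Let $V_{t,i}^{\star,\pi_{-i}}(s)$ be its supremum over all policies of agent $i$, including history-dependent ones. The policy is an *$\epsilon$-Nash equilibrium* if
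$$V_{1,i}^{\star,\pi_{-i}}(s^1)-V_{1,i}^{\pi}(s^1)\le\epsilon\qquad\text{for all }i.$$

**Decentralized learning.** Each agent knows $N,A,T$, the state spaces, its own index and its own reward function. It observes the states and the totals $d^t$. The kernel is unknown. The agents follow a common protocol, with no shared randomness and no other communication. Local computation is unrestricted.

**Messages.** A *message* is an episode in whose first step every agent plays $0$ or $1$, so that all agents learn the number of ones. One agent can announce $b$ bits with $b$ messages. The sum of $N$ private $b$-bit integers can also be announced with $b$ messages, one per binary digit. Our episode counts include all messages.

**Notation.** An *$n$-sum* is the law of a sum of $n$ independent $\mathcal A$-valued variables. We write $\langle q,g\rangle=\sum_xq(x)g(x)$. The vector $\kappa(q)=(\kappa_1,\kappa_2,\kappa_3)$ lists the mean, variance and third central moment of $q$. It is additive over independent summands. All constants, including those in $O(\cdot)$, are absolute.

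## III. Decentralized Nash Learning in AMGs

### A. Algorithmic Design Ideas

Call the set of mixed profiles with a given expected total a *slice*. The algorithm rests on three facts.

- **One experiment evaluates a slice.** On the slice with mean $\mu$, the total equals $d$ with probability $O(A/(A+|d-\mu|))$, whatever its variance. These bounds sum to $O(A\log(2N))$. Sampling totals in proportion to them therefore covers the whole slice.
- **One slice halves the search.** The payoffs on a slice determine the total fixed-point index of the equilibria below it. This integer changes from $0$ to $1$ between the extreme slices, which permits a binary search without monotonicity.
- **A slice can be shared cheaply.** In a small population, each agent announces a short summary of its payoffs. In a large population, the agents only add up three moments of their responses.

### B. Algorithm Description

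**Stage game.** Fix $(t,s)$ and suppose that each agent holds a private continuation value $V_i:\mathcal S^{t+1}\to[0,T-t]$. Define
$$f_i(d)=\frac1T\langle p^t(\cdot\mid s,d),V_i\rangle,\qquad u_i(a,x)=\frac{r_i^t(s,a,x)}T+f_i(a+x)\in[0,1].$$
For a mixed profile $\pi$, let $q_{-i}^\pi$ be the law of $d_{-i}$, and put $Q_i^\pi(a)=\langle q_{-i}^\pi,u_i(a,\cdot)\rangle$.

The oracle for this game takes an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1)$. For a sufficiently large constant $C$, set
$$\ell=C\log\frac{2NA}{\alpha\delta},\qquad \gamma=\frac1{\lceil\ell/\alpha\rceil},\qquad B=1+\ell(A+D).$$
The *trembled version* of a strategy $\beta$ is $(1-\gamma)\beta+\gamma\,\mathrm{Unif}(\mathcal A)$. A *smooth law* is an $(N-1)$-sum in which every summand gives every action probability at least $\gamma/(2A)$.

**Probing a slice.** For $\mu\in[0,D]$, let
$$\nu(d)\propto\frac1{A+|d-\mu|},\qquad d=0,\dots,D.$$
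Agent 1 draws and announces $n_0=\lceil CA^2\ell^3/\gamma^2\rceil$ independent targets $d_j\sim\nu$. At the next $n_0$ visits to $(t,s)$, the agents realize these totals by a fixed rule and observe the next states $s_j'$. Agent $i$ computes
$$\widehat f_i(d)=\frac1{n_0\nu(d)}\sum_{j:\,d_j=d}\frac{V_i(s_j')}T,\qquad \widehat u_i^\mu(a,x)=\frac{r_i^t(s,a,x)}T+\widehat f_i(a+x).$$

The oracle applies the search of Lemma 3 below to a convex set $X$, a height function $m:X\to[0,L]$, and maps $F_0,\dots,F_L:X\to X$. A map is constructed only when the search requests it. There are two constructions.

**Small populations ($N\le\gamma^{-2}$).** Let $X$ be the set of profiles of trembled strategies, let $m(\pi)=\mathbb E_\pi d$, and let $L=D$.

To construct $F_k$, probe at $\mu=k$. For every action $a$, agent $i$ announces an approximation $\widetilde u_i(a,\cdot)$ of $\widehat u_i^\mu(a,\cdot)$ from the codebook of Lemma 4(i). Put $\widetilde Q_i^\pi(a)=\langle q_{-i}^\pi,\widetilde u_i(a,\cdot)\rangle$. Then $F_k(\pi)_i$ is the trembled version of
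$$\beta_i(a)\propto\Big[\widetilde Q_i^\pi(a)-\max_{a'}\widetilde Q_i^\pi(a')+\gamma\Big]^+.\tag{2}$$
The point returned by the search is the output profile.

**Large populations ($N>\gamma^{-2}$).** Let
$$X=\Big\{z\in\mathbb R^3:\ 0\le z_1\le D,\ \ \frac{N\gamma A^2}{16}\le z_2\le NA^2,\ \ |z_3|\le Az_2\Big\},$$
with $m(z)=z_1/\gamma$ and $L=D/\gamma$.

Take a grid of pairs $y=(y_2,y_3)$. The coordinate $y_2$ runs through a geometric sequence of ratio $1+\gamma$ that starts at $N\gamma A^2/16$ and covers the range of $z_2$. The ratio $y_3/(Ay_2)$ runs through $\gamma\mathbb Z\cap[-1,1]$. Let $\theta_y(z)$ be the bilinear interpolation weights in the coordinates $(z_2,\,z_3/(Az_2))$.

A law $q$ *matches* a triple $z$ if
$$|\kappa_1(q)-z_1|\le C_0\gamma A,\qquad|\kappa_2(q)-z_2|\le C_0\gamma z_2,\qquad|\kappa_3(q)-z_3|\le C_0\gamma Az_2.$$
The constant $C_0$ is fixed in Appendix A, and $C$ is chosen after it. Let $q_z$ be a smooth law matching $z$ if one exists, and any smooth law otherwise.

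To construct $F_k$, probe at $\mu=k\gamma$. For each node $y$, agent $i$ computes a response that accounts for its own contribution to the mean:

1. For $h\in\gamma\mathbb Z\cap[0,A-1]$, let $\beta^h$ be the trembled version of an action maximizing $\langle q_{(\mu-h,y)},\widehat u_i^\mu(a,\cdot)\rangle$.
2. The quantity $\kappa_1(\beta^h)-h$ is positive at $h=0$ and negative at $h=A-1$. At a sign change, some mixture of $\beta^h$ and $\beta^{h+\gamma}$ has mean in $[h,h+\gamma]$.
3. Round the weight of this mixture to a multiple of $\gamma$, and call the result $\pi_i^{k,y}$.

The agents announce $\sum_i\kappa(\pi_i^{k,y})$ for every $y$, and set
$$F_k(z)=\sum_y\theta_y(z)\sum_i\kappa(\pi_i^{k,y}).$$
After the search, each agent is assigned one of its responses, and a common correction of size $O(1/N)$ restores the expected total. These two steps are specified in the proof of Proposition 5.

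**Value estimate.** In both cases, the agents play the output profile for $\lceil8\ell/\alpha^2\rceil$ further visits. Agent $i$ sets $v_i$ to its average of $(r_i^t+V_i(s'))/T$, plus $3\alpha/4$.

**Outer loop.** Given $\epsilon$ and a failure probability $p$, let $\iota=\log(2NSAT/(\epsilon p))$. For a sufficiently large constant $C_1$, set
$$\Gamma=C_1A^2\iota^7,\qquad K=\Big\lceil\frac{144\,ST^4\Gamma}{\epsilon^2}\Big\rceil,\qquad\delta=\frac p{4STK}.$$
Let $b(n)=T\min\{1,\sqrt{\Gamma/n}\}$, with $b(0)=T$.

> **Algorithm 1: Nash learning with aggregate feedback**
>
> Set all counters $M^t(s)$ to zero. Run stages $e=1,2,\dots$ until $K$ episodes have been recorded.
>
> 1. Set $n^t(s)\gets M^t(s)$ for all $t,s$, and $\overline V_{T+1,i}\gets0$.
> 2. For $t=T,\dots,1$:
>    - At states with $n^t(s)<\Gamma$, use the uniform strategy and set $\overline V_{t,i}(s)=T-t+1$.
>    - At every other state, run the oracle with $V_i=\overline V_{t+1,i}$ and $\alpha=\sqrt{\Gamma/n^t(s)}$. Use its profile as $\pi^t(\cdot\mid s)$, and set $\overline V_{t,i}(s)=\min\{Tv_i,\,T-t+1\}$.
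>    - To supply visits, replay the policy of each recorded episode eight times through step $t-1$. Offer step $t$ to the oracle at the state reached. Send messages between replays as needed. Abort if an oracle is unfinished at the end.
> 3. Play $\pi$, recording these episodes and counting their visits in $M$. Stop when some $M^t(s)\ge\max\{1,2n^t(s)\}$ or $K$ episodes have been recorded. Let $K_e$ be the number of episodes recorded in this stage, and let $W_e$ be the sum of $b(n^t(s^t))$ over all their steps.
>
> **Output** the policy of the stage that minimizes $U_e=\big(2W_e+2T^2\log(1/\delta)\big)/K_e$.

The counters and the numbers $U_e$ are public, so all agents select the same stage.

### C. Theoretical Results

#### 1) Evaluating a slice

**Lemma 1 (Envelope).** *Every $n$-sum $q$ with mean $\mu$ satisfies $|x-\mu|\,q(x)\le2A$ for all $x$.*

The bound involves neither $n$ nor the variance. It controls the importance weights of a probe.

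**Lemma 2 (Probe accuracy).** *The tables $\widehat u_i^\mu$ take values in $[0,B]$. With probability at least $1-e^{-\ell}$,*
$$\big|\langle q,\widehat u_i^\mu(a,\cdot)-u_i(a,\cdot)\rangle\big|\le\gamma$$
*simultaneously for all $i$, all $a$, and all $(N-1)$-sums $q$ whose mean is within $2A$ of $\mu$.*

#### 2) Stage-wise Nash oracle

**Lemma 3 (Index search).** *Let $X$ be a nonempty compact convex subset of a Euclidean space and $L$ a positive integer. Let $m:X\to[0,L]$ and $F_0,\dots,F_L:X\to X$ be continuous. After requesting at most $\lceil\log_2L\rceil+2$ of the maps, one can find $x\in X$ and convex weights $\lambda_k$ such that*
$$x=\sum_k\lambda_kF_k(x),$$
*where $\lambda_k>0$ only if $F_k$ was requested and $|k-m(x)|\le1$.*

No relation between the different maps is assumed. In particular, $F_k$ may be inaccurate everywhere except near its own slice.

**Lemma 4 (Smooth laws).**

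*(i) For every $\mu$ there is a finite codebook $\mathcal C_\mu$ with the following property. For each function $g$ with values in $[0,B]$, some $g'\in\mathcal C_\mu$ satisfies $|\langle q,g-g'\rangle|\le\gamma$ for all smooth laws $q$ with mean within $2A$ of $\mu$. One can take $\log|\mathcal C_\mu|=O(NA\ell)$ in general, and $\log|\mathcal C_\mu|=O(\ell^4)$ if $(N-1)\gamma\ge\ell$.*

*(ii) If $N>\gamma^{-2}$ and $z_2\ge A^2/(16\gamma)$, then any two smooth laws $q,q'$ matching $z$ satisfy $\|q-q'\|_1=O(\gamma\sqrt\ell)$.*

**Proposition 5 (Oracle guarantee).** *The oracle uses $O(A^2\ell^7/\alpha^2)$ visits and messages. With probability at least $1-\delta$, its output satisfies*
$$\max_aQ_i^\pi(a)\le v_i\le\langle\pi_i,Q_i^\pi\rangle+\alpha\qquad\text{for all }i.\tag{3}$$

#### 3) Global sample complexity

**Theorem 6 (Sample complexity of learning Nash equilibria).** *Let $\epsilon,p\in(0,1)$. In every AMG of Section II, Algorithm 1 uses*
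$$O\!\left(\frac{S^2A^2T^6\,\iota^8}{\epsilon^2}\right)$$
*episodes. With probability at least $1-p$, it outputs a Markov product policy that is an $\epsilon$-Nash equilibrium.*

*Proof sketch.* By (3), the values $\overline V$ bound the best-response values from above. They exceed the policy's values by at most the expected sum of the bonuses $b$. Over the $K$ recorded episodes, these sums average $O(T^2\sqrt{S\Gamma/K})$. There are $O(ST\iota)$ stages, each costing $O(TK)$ episodes. Appendix A gives the full proof. ∎

Finding an equilibrium is thus exponentially cheaper in $N$ than maximizing welfare. If one unknown total leads to a rewarding state, a planner must try $\Omega(NA)$ totals to find it.

## IV. Extension and Lower Bounds

### A. Learning with an Operator

Theorem 6 uses aggregative rewards, equally spaced actions and trembles only to keep the messages short. An operator can do without them.

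**Theorem 7 (Arbitrary known rewards).** *Let the action sets be arbitrary finite sets. Suppose that transitions depend on the joint action only through $d=\sum_i\sigma_i^t(s,a_i)$, for known maps $\sigma_i^t$ into $\{0,\dots,A-1\}$. Let the rewards be arbitrary $[0,1]$-valued functions of the state and joint action, known to an operator who prescribes play during learning. Each of the following holds with probability at least $1-p$.*

*(i) The operator learns a Markov $\epsilon$-Nash equilibrium in $\widetilde O(S^2A^2T^6/\epsilon^2)$ episodes.*

*(ii) Given a simulator of the kernel, $\widetilde O(SA^2T^5/\epsilon^2)$ sampled transitions yield a Markov product policy that is an $\epsilon$-Nash equilibrium from every $(t,s)$. Every action it uses is an $\epsilon$-best response under the policy's own continuation values.*

*Both bounds are polylogarithmic in $N$ and independent of the sizes of the action sets.*

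### B. Lower Bounds

**Proposition 8.** *Consider algorithms that output an $\epsilon$-Nash equilibrium with probability at least $2/3$.*

*(i) For $S=A=T=2$, $\epsilon\le1/32$ and every $N\le1/(2\epsilon)$, they need $\Omega(\epsilon^{-2})$ episodes.*

*(ii) For $N=2$, $S=T=1$ and a small constant $\epsilon$, decentralized algorithms need $A^{2-o(1)}$ episodes.*

*(iii) Without assumption (1), they need $2^{\Omega(N)}$ episodes for $A=T=2$, $S=2N$ and some $\epsilon=\Theta(1/N)$. This holds even when the rewards are known and depend only on the state.*

Parts (ii) and (iii) are direct reductions from [21] and [7].

## V. Application to Smart Grids

In the demand-response game of [1], a prosumer consumes $2+a_i$ kWh with $a_i\in\{0,1,2\}$. Its solar output $g_i$ is determined by the state. The shared battery responds to total purchases minus total sales, which equals
$$\sum_i\big([2+a_i-g_i]^+-[g_i-2-a_i]^+\big)=d+2N-\sum_ig_i.$$
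Assumption (1) therefore holds in that game.

When solar output never exceeds minimum consumption, prices also depend only on the state and $d$, and Theorem 6 applies. In general, including the parameters simulated in [1], Theorem 7 applies to an operator who knows the utilities. For a fixed horizon and state space, both give $\widetilde O(\epsilon^{-2})$ episodes. The learned policies can be executed without a correlation device.

## VI. Conclusion

When the total action drives both rewards and transitions, aggregate feedback suffices to learn Markov Nash equilibria at the rate $\epsilon^{-2}$, with polylogarithmic dependence on the population. The guarantee concerns episodes, and it assumes that the agents follow the protocol while learning. We make no claim on running time: the model contains all bimatrix games, for which inverse-polynomial accuracy is PPAD-hard [22]. The optimal powers of $S$ and $T$ remain open.

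## Appendix A: Proofs for Section III

For any fixed $c>0$, taking $C$ large ensures $e^{-c\ell}\le(\gamma/(NAB))^{10}$. It also makes $\gamma\le1/\ell$ smaller than any given constant.

### A. Proof of Lemma 1

Let the summands $Y_j$ have means $\mu_j$ and variances $\sigma_j^2$, and let $\sigma^2=\sum_j\sigma_j^2$. The case $\sigma=0$ is trivial. Put
$$\psi_j(\omega)=\mathbb Ee^{\mathrm i\omega(Y_j-\mu_j)},\qquad\psi=\prod_j\psi_j,\qquad w_j=1-|\psi_j|^2,\qquad w=\sum_jw_j.$$
Fourier inversion applied to $\psi'$ gives
$$|x-\mu|\,q(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\psi'(\omega)|\,d\omega.$$
By Cauchy–Schwarz,
$$|\psi_j'|=\big|\mathbb E(Y_j-\mu_j)\big(e^{\mathrm i\omega(Y_j-\mu_j)}-\psi_j\big)\big|\le\sigma_j\sqrt{w_j}.$$
Also $\prod_{k\ne j}|\psi_k|\le e^{(1-w)/2}$. The product rule and Cauchy–Schwarz then give
$$|\psi'|\le\sigma\sqrt w\,e^{(1-w)/2}\le\sqrt2\,\sigma e^{-w/4}.$$

Let $Y_j'$ be an independent copy of $Y_j$. For integers $h\ne0$, put $\tau_h=\sum_j\Pr(Y_j-Y_j'=h)$, and let $\tau=\sum_{h\ne0}\tau_h$. Then
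$$w(\omega)=\sum_{h\neq0}\tau_h(1-\cos h\omega),\qquad2\sigma^2=\sum_{h\neq0}\tau_hh^2\le A^2\tau.$$
By convexity, $e^{-w/4}\le\sum_h(\tau_h/\tau)e^{-\tau(1-\cos h\omega)/4}$. By periodicity, the integral of each exponential does not depend on $h$. Since $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$,
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-w/4}\,d\omega\le\sqrt{\frac\pi{2\tau}}.$$
Therefore $|x-\mu|\,q(x)\le\sigma\sqrt{\pi/\tau}\le A\sqrt{\pi/2}$. ∎

### B. Proof of Lemma 2

The normalizing constant of $\nu$ is at most $1+2\log(N+1)\le\ell$. Hence $1/\nu(d)\le\ell(A+|d-\mu|)$, which gives the range $[0,B]$.

Let $\mathcal Q$ be the set of $N$-sums with mean within $3A$ of $\mu$. It contains the shift by $a$ of every law in the statement. So it suffices to show $|\langle q,\widehat f_i-f_i\rangle|\le\gamma$ for all $i$ and all $q\in\mathcal Q$.

For $q\in\mathcal Q$, Lemma 1 gives $(A+|d-\mu|)q(d)\le6A$, and thus $q/\nu\le6A\ell$. Consequently $\langle q,\widehat f_i\rangle$ is an average of $n_0$ independent variables in $[0,6A\ell]$ with mean $\langle q,f_i\rangle\le1$. Each has variance at most $6A\ell$. Bernstein's inequality yields
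$$\Pr\big(|\langle q,\widehat f_i-f_i\rangle|>\gamma/2\big)\le2\exp\big(-\Omega(n_0\gamma^2/(A\ell))\big)\le2\exp\big(-\Omega(CA\ell^2)\big).$$

We use [17, Theorem 1.4]: for $\xi\le1/A$, the $N$-sums have a $\xi$-cover in total variation of size at most $N(1/\xi)^{O(A\log(1/\xi))}$. Take $\xi=\gamma/(8AB)$, and select one member of $\mathcal Q$ from each covering ball that meets $\mathcal Q$. This gives $\exp(O(A\ell^2))$ laws, and every member of $\mathcal Q$ is within $4\xi$ of one of them in $\|\cdot\|_1$.

A union bound over these laws and the $N$ agents has failure probability at most $e^{-\ell}$. Passing to any other member of $\mathcal Q$ adds an error of at most $4\xi B\le\gamma/2$. ∎

### C. Proof of Lemma 3

We use the fixed-point index [23]. It assigns an integer $\operatorname{ind}(F,U)$ to a continuous $F:X\to X$ and a relatively open $U\subseteq X$ whose boundary contains no fixed point. It has these properties:

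- $\operatorname{ind}(F,X)=1$ and $\operatorname{ind}(F,\emptyset)=0$.
- If $U\subseteq U'$ and $\overline{U'}\setminus U$ contains no fixed point, then $\operatorname{ind}(F,U)=\operatorname{ind}(F,U')$.
- The index is constant along a homotopy with no fixed point on $\partial U$.

Let $X_k=\{x:m(x)<k\}$. If a requested map $F_k$ has a fixed point with $m(x)=k$, return that point. Otherwise $I(k)=\operatorname{ind}(F_k,X_k)$ is defined.

First request $F_0$ and $F_L$. We have $I(0)=0$ and $I(L)=1$. Binary search then finds $k$ with $I(k)\ne I(k+1)$. Define
$$F(x)=(1-\lambda(x))F_k(x)+\lambda(x)F_{k+1}(x),\qquad\lambda(x)=\min\{1,[m(x)-k]^+\}.$$
For $j\in\{k,k+1\}$, the maps $F$ and $F_j$ agree on $\{m=j\}\supseteq\partial X_j$. The linear homotopy between them stays in $X$ and has no fixed point on $\partial X_j$. Hence $\operatorname{ind}(F,X_j)=I(j)$.

These two indices differ, so $F$ has a fixed point with $k\le m(x)\le k+1$. Return it. ∎

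### D. Proof of Lemma 4

Rounding the entries of $g$ to multiples of $\gamma$ gives the general bound in (i). In the remaining cases $(N-1)\gamma\ge\ell$, which we now assume.

**Step 1: Tail and Fourier bounds.** Let $q$ be smooth, with variance $\sigma^2$ and characteristic function $\phi=\prod_j\phi_j$. Each summand has a uniform component of weight $\gamma/2$. Hence $\sigma^2\ge(N-1)\gamma A^2/32\ge A^2$, and Bernstein's inequality gives
$$q\big(\{x:|x-\kappa_1(q)|>\ell\sigma\}\big)\le2e^{-\ell}.\tag{4}$$

For $|\omega|\le1/A$, the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ gives $1-|\phi_j|^2\ge\frac23\sigma_j^2\omega^2$.

For $1/A\le|\omega|\le\pi$, the characteristic function of the uniform law has modulus
$$\Big|\frac{\sin(A\omega/2)}{A\sin(\omega/2)}\Big|\le e^{-1/48}.$$
Indeed, the preceding estimate gives this at $1/A$, the modulus decreases until $2\pi/A$, and it is at most $1/2$ beyond that point. Thus $|\phi_j|\le1-c\gamma$ in this range, for a constant $c>0$. Altogether,
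$$|\phi(\omega)|\le\begin{cases}e^{-\sigma^2\omega^2/3},&|\omega|\le1/A,\\ e^{-c\ell},&1/A\le|\omega|\le\pi.\end{cases}\tag{5}$$

**Step 2: Part (i).** Suppose that the mean of $q$ is within $2A$ of $\mu$. Let $R$ be the power of two with $R/2<\sigma\le R$. By (4), the window $\{|x-\mu|\le2\ell R\}$ carries all but $2e^{-\ell}$ of the mass.

By (5), restricting the inversion integral for $q(x)$ to $|\omega|\le\min\{\pi,\ell/R\}$ changes it by $O(e^{-c\ell})$. For these frequencies and $x$ in the window, $|\omega(x-\mu)|\le2\ell^2$. So $e^{-\mathrm i\omega(x-\mu)}$ is within $e^{-\ell}$ of its Taylor polynomial of degree $\lceil12\ell^2\rceil$. Taking real parts, $q$ is uniformly within $O(e^{-c\ell})$ of a real polynomial of that degree on the window.

Let $E$ be the span of all such polynomials, each cut off outside its window, over the $O(\ell)$ possible values of $R$. Regard these as functions of the feasible values of $d_{-i}$. Then $\dim E=O(\ell^3)$, and each law under consideration is within $\gamma/(4B)$ in $\|\cdot\|_1$ of some $\bar q\in E$.

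A function $g$ with values in $[0,B]$ defines a functional of norm at most $B$ on $(E,\|\cdot\|_1)$. Let $\mathcal C_\mu$ be a maximal family of such functions whose functionals are $\gamma/4$-separated. By volume comparison, $|\mathcal C_\mu|\le(1+8B/\gamma)^{\dim E}=e^{O(\ell^4)}$. For the member $g'$ nearest to $g$,
$$|\langle q,g-g'\rangle|\le\frac\gamma4\|\bar q\|_1+B\|q-\bar q\|_1\le\gamma.$$

**Step 3: Part (ii).** For $|\omega|\le1/A$, the centered characteristic function of a summand is within $\sigma_j^2\omega^2/2\le1/8$ of $1$. Its fourth central moment is at most $A^2\sigma_j^2$. Expanding the logarithms and summing gives
$$\log\phi(\omega)=\mathrm i\kappa_1\omega-\frac{\kappa_2\omega^2}2-\frac{\mathrm i\kappa_3\omega^3}6+O(A^2\kappa_2\omega^4).$$

Both laws match $z$, and $A^2\le16\gamma z_2$. Their logarithms therefore differ by $O(\gamma)(1+z_2^2\omega^4)$. Both variances lie in $[z_2/2,2z_2]$. Using (5) and $|e^\zeta-e^{\zeta'}|\le|\zeta-\zeta'|\max\{|e^\zeta|,|e^{\zeta'}|\}$, the characteristic functions differ by
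$$O(\gamma)(1+z_2^2\omega^4)e^{-z_2\omega^2/6}$$
for $|\omega|\le1/A$, and by at most $2e^{-c\ell}$ elsewhere.

Parseval's identity gives $\|q-q'\|_2=O(\gamma z_2^{-1/4})$. By (4), both laws have all but $O(e^{-\ell})$ of their mass on a set of $O(\ell\sqrt{z_2})$ integers. Cauchy–Schwarz on this set proves (ii). ∎

### E. Proof of Proposition 5

The search requests at most $\ell$ maps, and each probe uses fresh samples. With probability at least $1-\ell e^{-\ell}$, all probes satisfy Lemma 2. We show that on this event
$$\max_aQ_i^\pi(a)-\langle\pi_i,Q_i^\pi\rangle=O(\gamma\sqrt\ell)\qquad\text{for all }i.\tag{6}$$
The probes use $O(\ell n_0)$ visits. Announcing their targets takes $O(\ell^2n_0)=O(A^2\ell^5/\gamma^2)$ messages.

**Case 1: $N\le\gamma^{-2}$.** The maps defined by (2) are continuous and public. Let $\pi=\sum_k\lambda_kF_k(\pi)$ be the output of Lemma 3.

If $\lambda_k>0$, then $q_{-i}^\pi$ is smooth with mean within $A$ of $k$. Lemmas 2 and 4(i) give $|\widetilde Q_i^\pi-Q_i^\pi|\le2\gamma$ for the tables used in $F_k$. Every action supported by (2) is therefore $5\gamma$-optimal. Trembles cost at most $\gamma$, which proves (6).

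Each map takes $O(NA\log|\mathcal C_\mu|)$ messages. If $(N-1)\gamma<\ell$, this is $O(N^2A^2\ell)=O(A^2\ell^3/\gamma^2)$. Otherwise it is $O(NA\ell^4)=O(A\ell^4/\gamma^2)$.

**Case 2: $N>\gamma^{-2}$.** A trembled strategy has $\gamma A^2/16\le\kappa_2\le A^2$ and $|\kappa_3|\le A\kappa_2$. So $F_k$ maps $X$ continuously into $X$.

The probabilities in $\pi_i^{k,y}$ are multiples of $\gamma^2/A$, so its three cumulants are multiples of $(\gamma^2/A)^3$. After adding a public offset, any sum of them can be announced exactly with $O(\ell)$ messages. The grid has $O(\ell/\gamma^2)$ nodes, so each map takes $O(\ell^2/\gamma^2)$ messages.

Lemma 3 returns $z\in X$ and convex weights $\lambda_v$ on a set $\mathcal V$ of at most eight pairs $v=(k,y)$, such that
$$z=\sum_{v\in\mathcal V}\lambda_v\sum_i\kappa(\pi_i^v).$$
Every $(k,y)\in\mathcal V$ satisfies
$$|z_1-k\gamma|\le\gamma,\qquad|z_2-y_2|\le\gamma y_2,\qquad|z_3-y_3|\le2\gamma Ay_2.\tag{7}$$

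*Assigning responses.* Maintain a public partition of the agents into blocks $J$, each with weights $\lambda_J\in\Delta(\mathcal V)$, such that
$$\sum_J\sum_v\lambda_{J,v}\sum_{i\in J}\kappa(\pi_i^v)=z.\tag{8}$$
Call a block undecided if $\lambda_J$ is not a point mass. Begin with one block containing all agents.

In each round, halve every undecided block that is not a singleton, and announce the inner sums in (8) for the new blocks. Keep the weights of the decided blocks fixed. If $j$ blocks remain, their feasible weights form a nonempty polytope defined by nonnegativity and $j+3$ equations. Move to a vertex of this polytope. It has at most $j+3$ positive coordinates, so at most three blocks stay undecided.

After $\lceil\log_2N\rceil$ rounds and $O(\ell^2)$ messages, at most three agents are undecided. Give each of them any element of $\mathcal V$. Every agent now has one response $\pi_i'=\pi_i^{v(i)}$. The sum $\sum_i\kappa(\pi_i')$ differs from $z$ by at most $3A$, $3A^2$ and $6A^3$ in its three coordinates.

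*Restoring the mean.* The error $\Delta=z_1-\sum_i\kappa_1(\pi_i')$ is public. With $\bar a=(A-1)/2$, define the output profile by
$$\pi_i(a)=\pi_i'(a)+\frac\Delta N\cdot\frac{a-\bar a}{\sum_{a'}(a'-\bar a)^2}.$$
The sum in the denominator is at least $A^3/16$. So each entry changes by at most $24/(NA)\le\gamma/(2A)$, and every $q_{-i}^\pi$ is smooth. The $j$th cumulant of each strategy changes by $O(A^j/N)$. Hence $\sum_i\kappa(\pi_i)$ has first coordinate exactly $z_1$, and its other coordinates are $z_2+O(A^2)$ and $z_3+O(A^3)$.

*Checking incentives.* Fix $i$ and write $v(i)=(k,y)$. Let $h$ be either of the two grid values used to construct $\pi_i^{k,y}$. By construction, $\kappa_1(\pi_i)=h+O(\gamma A)$.

Removing agent $i$ changes the second and third cumulants of the total by at most $A^2$ and $A^3$. Moreover $A^2\le16\gamma y_2$, because $N>\gamma^{-2}$. Together with (7), this gives
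$$\kappa(q_{-i}^\pi)=\big(k\gamma-h+O(\gamma A),\ \ y_2+O(\gamma y_2),\ \ y_3+O(\gamma Ay_2)\big).$$
The implied constants do not depend on $C_0$ or $C$. Take $C_0$ to be the largest of them. Then $q_{-i}^\pi$ matches $(k\gamma-h,y)$.

A matching smooth law therefore exists, so the representative $q=q_{(k\gamma-h,y)}$ also matches this triple. Lemma 4(ii) gives $\|q-q_{-i}^\pi\|_1=O(\gamma\sqrt\ell)$. The mean of $q$ is within $2A$ of $k\gamma$, so Lemma 2 applies to it. Since $u_i\in[0,1]$,
$$\big|\langle q,\widehat u_i^{k\gamma}(a,\cdot)\rangle-Q_i^\pi(a)\big|=O(\gamma\sqrt\ell)\qquad\text{for all }a.$$
Both actions selected by agent $i$ are thus $O(\gamma\sqrt\ell)$-optimal. The trembles and the mean correction cost $O(\gamma)$. This proves (6).

**Values and cost.** Since $\gamma\le\alpha/\ell$, the right side of (6) is at most $\alpha/2$ for large $C$. By Hoeffding's inequality, all final averages are within $\alpha/4$ of $\langle\pi_i,Q_i^\pi\rangle$, except with probability $2Ne^{-\ell}$. Adding $3\alpha/4$ gives (3).

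The total failure probability is at most $(\ell+2N)e^{-\ell}\le\delta$. The total cost is $O(A^2\ell^5/\gamma^2)=O(A^2\ell^7/\alpha^2)$. ∎

### F. Proof of Theorem 6

Every oracle call has $\alpha\ge K^{-1/2}$, so $\ell=O(\iota+\log C_1)$. For large $C_1$, the call at $(t,s)$ therefore uses at most $\Gamma/\alpha^2=n^t(s)$ visits and messages. We also have $\Gamma\ge4\log(1/\delta)$.

We use two standard inequalities. Let $Y_j\in[0,1]$ be adapted, with conditional means $\bar Y_j$. Each of the following holds for all partial sums with probability at least $1-\delta$:
$$\sum Y_j\le2\sum\bar Y_j+\log\frac1\delta,\qquad\sum\bar Y_j\le2\sum Y_j+2\log\frac1\delta.\tag{9}$$
They follow from Ville's inequality for the supermartingales $\exp\sum(Y_j-(e-1)\bar Y_j)$ and $\exp\sum((1-e^{-1})\bar Y_j-Y_j)$.

**Step 1: Number of episodes.** Every stage but the last ends when a counter becomes positive or doubles. So there are $O(ST\iota)$ stages. For each $t$, a stage uses at most $8K$ replays and $\sum_sn^t(s)\le K$ messages. The total is $O(ST^2K\iota)$, which is the stated bound.

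**Step 2: Replay supplies enough visits.** Let $\overline M^t(s)$ be the sum, over the recorded episodes, of the probability that the episode's policy reaches $(t,s)$. By (9), $\overline M^t(s)\ge n^t(s)/4$ whenever $n^t(s)\ge\Gamma$, except with total probability $ST\delta$.

Given the past, the number of replays that reach $(t,s)$ is a sum of independent indicators with mean $8\overline M^t(s)\ge2n^t(s)$. By Chernoff's bound, it falls below $n^t(s)$ with probability at most $e^{-\Gamma/4}\le\delta$.

There are at most $STK$ oracle calls. In each, the continuation values are fixed before sampling starts. Hence, except with probability $3STK\delta$, the algorithm does not abort and every call satisfies (3).

**Step 3: Confidence bounds.** Fix a stage with policy $\pi$. At every $(t,s)$, the stage game with continuation values $\overline V_{t+1,i}$ satisfies
$$T\max_aQ_i^{\pi}(a)\le\overline V_{t,i}(s)\le T\langle\pi_i^t(\cdot\mid s),Q_i^{\pi}\rangle+b(n^t(s)).$$
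This follows from (3) where the oracle was run, and it is immediate elsewhere.

Against Markov opponents, agent $i$ faces a Markov decision process. Backward induction with the left inequality gives $V_{t,i}^{\star,\pi_{-i}}\le\overline V_{t,i}$. Unrolling the right inequality along $\pi$ then gives
$$V_{1,i}^{\star,\pi_{-i}}(s^1)-V_{1,i}^\pi(s^1)\le\mathbb E_\pi\sum_{t=1}^Tb(n^t(s^t)).$$
The sum lies in $[0,T^2]$. By the second inequality in (9), its expectation is at most $U_e$ in every stage $e$, except with total probability $K\delta$. All failure probabilities add up to at most $4STK\delta=p$.

**Step 4: Some stage has a small gap.** At the $j$th recorded visit to $(t,s)$, either $j=1$ or $n^t(s)\ge j/2$. The bonus at that visit is thus at most $T\sqrt{2\Gamma/j}$. Since $\sum_sM^t(s)=K$ at the end, Cauchy–Schwarz gives $\sum_eW_e\le3T^2\sqrt{\Gamma SK}$. Therefore
$$\min_eU_e\le\frac{\sum_eK_eU_e}K\le6T^2\sqrt{\frac{\Gamma S}K}+O\Big(\frac{ST^3(\iota+\log C_1)^2}K\Big).$$
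The first term is at most $\epsilon/2$ by the choice of $K$. The second is at most $\epsilon/2$ for large $C_1$. The output policy is an $\epsilon$-Nash equilibrium. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Theorem 7

Restrict $\nu$ to the attainable totals. This only decreases its normalizing constant. The proof of Lemma 2 then applies to every law of the total under a mixed profile whose mean is within $3A$ of $\mu$.

For every $N$, let $X$ be the set of all mixed profiles, with $m(\pi)=\mathbb E_\pi d$ and $L=D$. Define $F_k$ by (2) without trembles, using
$$\widetilde Q_i^\pi(a)=\mathbb E_{\pi_{-i}}\Big[\frac{r_i^t(s,a,\boldsymbol a_{-i})}T+\widehat f_i\big(\sigma_i^t(s,a)+d_{-i}\big)\Big].$$
The operator can evaluate this expression without messages.

At the profile returned by Lemma 3, $|\widetilde Q_i^\pi-Q_i^\pi|\le\gamma$ for every map with positive weight. So every supported action is $3\gamma$-optimal. For any such map, $v_i=\max_a\widetilde Q_i^\pi(a)+\gamma$ satisfies (3), since $5\gamma\le\alpha$. The proof of Theorem 6 now gives (i).

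For (ii), make one backward pass. Call this oracle at every $(t,s)$ with $\alpha=\epsilon/T^2$ and $\delta=p/(ST)$. This uses $\widetilde O(ST\cdot A^2T^4/\epsilon^2)$ transitions. As in Step 3 above,
$$V_{t,i}^\pi\le V_{t,i}^{\star,\pi_{-i}}\le\overline V_{t,i}\le V_{t,i}^\pi+(T-t+1)\epsilon/T.$$
Each supported action is $\epsilon/T$-optimal under $\overline V_{t+1,i}$. By the display at step $t+1$, it is $\epsilon$-optimal under $V_{t+1,i}^\pi$. ∎

### B. Proof of Proposition 8

(i) At step 1, each agent $i\ne1$ earns $1$ for playing $0$. At step 2, agent 1 earns $1$ in one of the two states. All other rewards are zero. The rewarding state has probability $1/2\pm8\epsilon$ if $d=0$, with unknown sign, and probability $1/2$ otherwise.

In an $\epsilon$-Nash equilibrium, each agent $i\ne1$ plays $0$ with probability at least $1-\epsilon$. Hence $\Pr(d_{-1}=0)\ge1/2$, and the two actions of agent 1 differ in value by at least $4\epsilon$. Agent 1 must put probability at least $3/4$ on the better action, which reveals the sign. Each episode contributes $O(\epsilon^2)$ to the relative entropy between the two instances. Pinsker's inequality gives the claim.

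(ii) With two agents, $d_{-i}$ is the opponent's action, so every $A\times A$ bimatrix game is an instance. An episode can be simulated with $O(\log A)$ bits of communication. The final strategies can be exchanged to constant accuracy with $O(A\log A)$ bits. By [21], there is a constant $\epsilon_0>0$ for which finding an $\epsilon_0$-Nash equilibrium has randomized communication complexity $A^{2-o(1)}$. Take $\epsilon=\epsilon_0/2$.

(iii) Let $g:\{0,1\}^N\to[0,1]^N$ be a normal-form game. After the joint action $\boldsymbol a$ at step 1, draw an agent $j$ uniformly and a bit $x$ with mean $g_j(\boldsymbol a)$, and move to the state $(j,x)$. Agent $i$ earns $1$ in state $(i,1)$ and nothing otherwise.

Agent $i$'s expected return is $g_i(\boldsymbol a)/N$. So an $\epsilon_0/N$-Nash equilibrium of the Markov game gives an $\epsilon_0$-Nash equilibrium of $g$, and one payoff query simulates one episode. By [7, Corollary 1.9], there is a constant $\epsilon_0>0$ for which randomized algorithms need $2^{\Omega(N)}$ payoff queries. ∎
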